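# THE OPTIMAL ORDER OF CONVERGENCE WITH m NEWTON SOLVES PER ITERATION FOR DEGENERATE MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider interior point methods for the monotone linear complementarity problem (LCP) that stay in a wide neighborhood of the central path, and that access the problem matrix through $m$ solves with Newton matrices and a bounded number of matrix-vector products per iteration. Right-hand sides, memory and randomization are unrestricted. The largest order of convergence that such a method can guarantee in a dimension-free sense is shown to be

$$p_m=\frac{2m+1+\sqrt{(2m+1)^2+8}}{4}.$$

The lower bound holds on strongly convex quadratic programs with one degenerate index, whose dimension slightly exceeds the total number of solves, products and iterations. The order $p_m$ is attained by a polynomial algorithm with one factorization per iteration, which remembers one earlier iterate. Taylor predictors guarantee $(m+1)/2$; for two solves, the order thus rises from $1.5$ to $2.686\ldots$. Within the same class of methods, the known order $m+1$ for strictly complementary problems cannot be improved.

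**AMS subject classification:** 90C33, 90C51, 90C60.

**Key words.** monotone linear complementarity problem, interior point method, superlinear convergence, optimal order, lower bound.

## 1. Introduction

Let $Q,R\in\Re^{n\times n}$ and $b\in\Re^n$. The horizontal linear complementarity problem asks for a point of

$$\mathcal F^*=\{(x,s)\ge0\mid Qx+Rs=b,\ Xs=0\}.$$

We assume that the problem is *monotone*, meaning that $u^{\rm T}v\ge0$ whenever $Qu+Rv=0$, and that it has a positive feasible point. It is *degenerate* if no solution satisfies $x+s>0$. The standard form $s=Mx+q$ is a special case.

An iteration of a primal-dual interior point method factors the matrix of the Newton system

$$Su+Xv=r,\qquad Qu+Rv=0, \tag{1}$$

and solves this system for a few right-hand sides $r$. We ask how fast a method can converge if it makes $m$ such solves per iteration.

For nondegenerate problems, Ye and Anstreicher [15] proved quadratic convergence, and Wright and Zhang [14] obtained higher orders by reusing the factorization. On degenerate problems, the usual first order methods are only linearly convergent, see Monteiro and Wright [8]. Mizuno [6] reached order 1.25 by estimating the optimal partition. Sturm [12] reached order 1.5 without such an estimate, using a second order expansion of weighted paths in the square root of the duality gap. He asked whether higher order predictors are faster, and whether one factorization per iteration is enough.

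Both questions have positive answers, see Stoer, Wechs and Mizuno [11] and Potra and Stoer [10]. With one factorization and $m$ solves, the methods of [10] have order $m+1$ in the nondegenerate case and $(m+1)/2$ in general. These are the best orders for this amount of work that we know of in the literature. Recently, Mohammad-Nezhad, Sampourmahani and Terlaky [7] carried the reparameterization technique over to semidefinite optimization, under a regularity condition. None of these results says whether a better use of the solves is possible.

We determine the best use. Write $t^2$ for the size of the products $x_is_i$, and let

$$a_{-1}=0,\qquad a_0=1,\qquad 2a_{k+1}=(2m+1)a_k+a_{k-1}. \tag{2}$$

Then $a_k=\Theta(p_m^k)$, where $p_m$ is the positive root of $2p^2=(2m+1)p+1$. For the class of methods defined in Section 2, we prove two bounds.

- On a random degenerate problem, every method that stays in a wide neighborhood satisfies $t_k\ge(c\,t_0)^{a_k}$ with high probability. This holds for a number of iterations proportional to $n$. The number $1/c$ is polynomial in $n$, in the width of the neighborhood and in the inverse failure tolerance (Theorem 3.1).
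- On every monotone problem, a new algorithm satisfies $t_k\le(t_0\log^{10}(1/t_0))^{a_k}$ for all $k$, once $t_0$ is below a problem-dependent threshold (Theorem 4.2).

The exponents agree for every $k$. The resulting orders are as follows.

| solves per iteration | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| degenerate, Taylor order $(m+1)/2$ | 1 | 1.5 | 2 | 2.5 |
| degenerate, optimal order $p_m$ | 1.781 | 2.686 | 3.637 | 4.608 |
| nondegenerate, limit $m+1$ | 2 | 3 | 4 | 5 |

Thus degeneracy always lowers the optimal order, but by less than $1/2$.

Two restrictions in the lower bound are unavoidable. First, $n$ suitable solves determine $M$, so the dimension must grow with the number of iterations, as in Nemirovski and Yudin [9]. Second, the linear systems must be tied to the iterates. Finite termination procedures solve a different system, built from a guess of the optimal face, and lie outside our model. We also point out that our algorithm, like Mizuno's and unlike Sturm's, estimates the optimal partition. The estimate enters only the right-hand sides.

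The study of optimal orders for a given amount of information is classical in root finding, see Kung and Traub [5]. Arjevani, Shamir and Shiff [2] proved doubly logarithmic lower bounds for second order methods. Random matrices are a standard source of lower bounds for adaptive matrix-vector products [3, 4], and we borrow from Braverman et al. [3] the idea of following the conditional law of the unexplored block. Here, however, a query inverts the matrix after an adaptively chosen diagonal shift. The number $p_m$ arises from an area estimate that resembles the classical determinant argument for consecutive rational approximations.

Section 2 defines the class of methods and recalls the facts that we need from [12]. Section 3 proves the lower bound. Section 4 presents the algorithm and combines the two bounds. Section 5 lists open questions.

**Notation.** We write $X$, $S$ and $U$ for the diagonal matrices of $x$, $s$ and $u$, and $z=(x,s)$. For an index set $J$, we let $z_J=(x_J,s_J)$, and $Q_J$ consists of the columns of $Q$ in $J$. The all-one vector is $e$ and the last unit vector is $e_n$. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. The area of the parallelogram spanned by $f$ and $f'$ is $\|f\wedge f'\|$. Logarithms are natural.

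## 2. Preliminaries

We use the parameterization and the neighborhoods of [12],

$$N(\beta)=\{(x,s,t)>0\mid Qx+Rs=b,\ \|Xs-t^2e\|\le\beta t^2\}.$$

For the lower bound it suffices to consider the standard form. Fix integers $m\ge1$ and $\nu\ge0$.

**Definition 2.1.** An *$m$-solve method* receives $q$ and a starting point $(x^0,s^0,t_0)\in N(1/4)$. In iteration $k=0,1,\ldots$, its access to $M$ consists of

- at most $m$ solves of systems $S^ju+X^jv=r$, $v=Mu$, where $j\le k$ and $r$ may be chosen anew for each solve, and
- at most $\nu$ products of $M$ with vectors.

It then outputs $(x^{k+1},s^{k+1},t_{k+1})>0$ with $t_{k+1}\le t_k$. All choices are Borel functions of a random seed and of everything seen so far. For $\Gamma\ge2$, an iterate is *$\Gamma$-admissible* if

$$t^2/\Gamma\le x_is_i\le\Gamma t^2\ \text{ for all } i,\qquad \|s-Mx-q\|\le\Gamma t^2. \tag{3}$$

The iterates may be infeasible, and steps need not be combinations of computed directions. Since $\Gamma$ may depend on $n$, condition (3) covers the usual wide neighborhoods. A predictor and a corrector with separate factorizations count as two iterations.

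**Definition 2.2.** A method has *dimension-free order* $p>1$ on a class of problems if there is an $\alpha>0$ with the following property. For each problem in the class there are $\Gamma$ and $\hat t>0$ such that, from every starting point with $t_0\le\hat t$, the iterates are almost surely $\Gamma$-admissible and satisfy

$$t_k\le t_0^{\,\alpha p^k}\quad\text{for all }k.$$

Only $\alpha$ and $p$ must be independent of the problem. The customary local estimate $t_{k+1}\le Ct_k^p$, with a problem-dependent $C$, gives this bound with $\alpha=1/2$.

We now recall some facts on a general monotone LCP, using the numbering of the report version of [12]. System (1) is nonsingular for $(x,s)>0$ [12, Lemma 2.1]. After exchanging $x_i$ and $s_i$ for suitable $i$, there are a partition $B\cup T$ of the indices and a solution $z^*$ with $x_B^*>0$, $x_T^*=0$ and $s^*=0$ for which the following holds. The problem is degenerate exactly when $T\neq\emptyset$.

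**Lemma 2.1** ([12, Theorem 3.1, Corollary 3.1, Lemma 3.4]). *Uniformly over $(x,s,t)\in N(1/2)$ with $t<1$,*

$$x_B=\Theta(1),\qquad s_B=\Theta(t^2),\qquad z_T=\Theta(t). \tag{4}$$

*If $T\ne\emptyset$, then ${\rm dist}(z,\mathcal F^*)=\Theta(t)$. Moreover,*

$$Qu+Rv=0\ \Longrightarrow\ v_B\in{\rm Img}\,Q_B^{\rm T}. \tag{5}$$

## 3. A family of hard problems

Let $n\ge9$ and $\rho=n^{-2}$. Let $E$ be the plane spanned by $e$ and $e_n$, and put

$$\mathcal Z=\{Z\in\Re^{n\times n}\mid Z=Z^{\rm T},\ f^{\rm T}Zf'=0\text{ for all }f,f'\in E\}.$$

Draw $G$ uniformly from the ball

$$\mathcal B_0=\{I+Z\mid Z\in\mathcal Z,\ \|Z\|_F<\rho\}.$$

The eigenvalues of $G$ lie in $[1/2,2]$.

In the *degenerate family*, $B=\{1,\ldots,n-1\}$ and $x_n^*=0$. In the *nondegenerate family*, $B=\{1,\ldots,n\}$. In both, the entries of $x_B^*$ are uniform on $[1-\frac1{8n},1+\frac1{8n}]$, independently of each other and of $G$. Set

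$$M=G^{-1},\qquad q=-Mx^*.$$

This LCP is the optimality system of $\min\{\frac12x^{\rm T}Mx+q^{\rm T}x\mid x\ge0\}$, and its unique solution is $(x^*,0)$.

For $0<t_0\le1/n$, the starting point is

$$s_B^0=t_0^2e,\qquad s_n^0=t_0\ \text{ if }n\notin B,\qquad x^0=x^*+Gs^0. \tag{6}$$

Then $s^0\in E$ and $\|s^0\|\le2t_0$. In the degenerate family, $x_n^0=e_n^{\rm T}Gs^0=t_0$. In both families,

$$\|x_B^0-e\|\le\frac1{8\sqrt n}+\sqrt n\,t_0^2+2\rho t_0<\frac14,$$

so $(x^0,s^0,t_0)\in N(1/4)$.

### 3.1. Behavior of a single solve

A *query* is a pair $(H,r)$ with $H$ symmetric positive semidefinite. Its *answer* is

$$v=(G+H)^{-1}r.$$

The answer also reveals $Gv=r-Hv$. A product with $M$ is a query with $H=0$. A Newton solve is a query with $H=XS^{-1}$, after the right-hand side is multiplied by $S^{-1}$.

Let $V_i$ be the span of the first $i$ answers. For a subspace $V$, let $P$ be the orthogonal projector onto $V^\perp$, and define

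$$\delta(V)=\|Pf\wedge Pf'\|,$$

where $f,f'$ is any orthonormal basis of $E$. Thus $\delta(V_0)=1$, and $\delta(V)$ is small when $V$ nearly contains a direction of $E$. The next lemma limits the effect of a query on $\delta$.

**Lemma 3.1.** *Let $0<\epsilon<1$ and $\eta=\epsilon^3/(600n^{11})$. Consider at most $n-6$ queries $(H_i,r_i)$, each a Borel function of the preceding answers. With probability at least $1-\epsilon$,*

$$\delta(V_i)\ge\frac{\eta}{2+\|H_i\|}\,\delta(V_{i-1})\quad\text{for all }i. \tag{7}$$

**Proof:**

Let $\mathcal B_i$ be the set of $G\in\mathcal B_0$ with $Gv_j=r_j-H_jv_j$ for $j\le i$. It is a Euclidean ball, of radius $\rho_i$ say, in an affine space parallel to

$$\mathcal Z_i=\{Z\in\mathcal Z\mid ZV_i=\{0\}\}.$$

We show by induction that the following holds almost surely.

$(*)$ *We have $\delta(V_i)>0$. Given the first $i$ answers, $G$ has a density on $\mathcal B_i$ proportional to $\prod_j\det(G+H_j)$, where $j$ runs over the indices $j\le i$ with $V_j\ne V_{j-1}$.*

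This is clear for $i=0$. The density in $(*)$ is nearly constant. Indeed, the gradient of $\log\det(G+H_j)$ has Frobenius norm at most $2\sqrt n$, so the logarithm of the density varies by at most $n\cdot2\sqrt n\cdot2\rho<2$. The density is therefore at most 8 times the uniform one.

Assume $(*)$ for $i-1$ and condition on the first $i-1$ answers. Write $(H,r)$ for the next query, $V=V_{i-1}$ and $W=V^\perp$. Then $\dim W\ge7$, and $F=PE$ is a plane in $W$.

*1. Elimination of the known blocks.* With respect to $V\oplus W$, all blocks of $G$ except $G_{WW}$ are known. Block elimination shows that $y=Pv$ solves

$$\Sigma(G)\,y=g,\qquad \Sigma(G)=G_{WW}+\Omega, \tag{8}$$

where $g\in W$ and the operator $\Omega$ on $W$ are known. The $V$-component of $v$ is a known affine function of $y$. Since $\Sigma(G)$ is a Schur complement of $G+H$, it is positive definite and has norm at most $2+\|H\|$. Its determinant is a known multiple of $\det(G+H)$.

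If $g=0$, the answer is known in advance and lies in $V$, so nothing changes. Let $g\ne0$. Computing the volume spanned by $Pf,Pf',y$ in two ways gives

$$\frac{\delta(V_i)}{\delta(V)}=\frac{{\rm dist}(y,F)}{\|y\|}. \tag{9}$$

*2. Small angles are unlikely.* We claim that for $0<\eta'\le1$, conditionally,

$${\rm Prob}\left\{\frac{{\rm dist}(y,F)}{\|y\|}\le\frac{\eta'}{2+\|H\|}\right\}\le\frac{72n^4\rho^3\eta'}{\rho_{i-1}^4}. \tag{10}$$

Let $f_1,f_2$ be an orthonormal basis of $F$. The space $F+\Omega F+\Re g$ has dimension at most 5. Choose orthonormal $w_1,w_2\in W$ orthogonal to it. These choices depend only on the preceding answers. Define the $2\times2$ matrix $Y$ by

$$Y_{jl}=w_j^{\rm T}Gf_l=w_j^{\rm T}(G-I)f_l,$$

so that $\|Y\|\le\rho$.

On the event in (10), write $y=y_F+y'$ with $y_F\in F$ and $y'\perp F$. Then $\|y_F\|\ge\|y\|/2$ and $\|\Sigma(G)y'\|\le\eta'\|y\|$. Multiplying (8) by $w_j^{\rm T}$ gives

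$$w_j^{\rm T}Gy_F=-w_j^{\rm T}\Sigma(G)y'.$$

Hence $\|Y\phi\|\le2\eta'$ for some unit vector $\phi$. One column of $Y$ then lies within $2\sqrt2\,\eta'$ of the span of the other. The set of such matrices with $\|Y\|\le\rho$ has volume at most

$$2\cdot\pi\rho^2\cdot2\rho\cdot4\sqrt2\,\eta'<72\rho^3\eta'.$$

It remains to bound the density of $Y$. Each $w_j$ lies in $W$ and is orthogonal to $PE$, hence to $E$. The four matrices $(w_jf_l^{\rm T}+f_lw_j^{\rm T})/\sqrt2$ are therefore orthonormal members of $\mathcal Z_{i-1}$. The corresponding coordinates of $G$ are $\sqrt2\,Y_{jl}$. For a uniform point in a ball of dimension $d\le n^2$ and radius $\rho_{i-1}$, four orthonormal coordinates have joint density at most $d(d-2)/(4\pi^2\rho_{i-1}^4)$. Allowing a factor 4 for the scaling and a factor 8 for nonuniformity, we find that $Y$ has density at most $n^4/\rho_{i-1}^4$. This proves (10).

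Letting $\eta'\downarrow0$ shows that $y\notin F$ almost surely. By (9), $\delta(V_i)>0$.

*3. The new conditional law.* The map $G\mapsto y$ is smooth on $\mathcal B_{i-1}$, and its fibers are the possible sets $\mathcal B_i$. Its derivative is

$$Z\mapsto-\Sigma(G)^{-1}Zy,\qquad Z\in\mathcal Z_{i-1}.$$

If $y\notin F$, then $y\notin V+E$, so there is an $h\perp V+E$ with $h^{\rm T}y=1$. For any $w\in W$, the matrix

$$Z=wh^{\rm T}+hw^{\rm T}-(w^{\rm T}y)hh^{\rm T}$$

belongs to $\mathcal Z_{i-1}$ and satisfies $Zy=w$. Thus $G\mapsto y$ is a submersion into $W$ on an open set of full measure. Its normal Jacobian is $J(y)/\det\Sigma(G)$, where $J(y)>0$ is the normal Jacobian of the linear map $Z\mapsto Zy$.

By the coarea formula, the conditional density on a fiber is proportional to the old density times $\det\Sigma(G)/J(y)$. Since $J(y)$ is constant on the fiber, $(*)$ holds for $i$.

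*4. Conclusion.* Let $\zeta=\epsilon/(2n^2)$. With probability at least $1-n^2\zeta=1-\epsilon/2$, we have $\|G-I\|_F\le(1-\zeta)\rho$. In that case, for every $i$,

$$\rho_i^2\ge\rho^2-\|G-I\|_F^2\ge\zeta\rho^2.$$

The radius $\rho_{i-1}$ is determined by the preceding answers. By (9) and (10), the probability that $\rho_{i-1}^2\ge\zeta\rho^2$ while (7) fails at query $i$ is at most $288n^{10}\eta/\epsilon^2<\epsilon/(2n)$. A union bound finishes the proof. □

### 3.2. Behavior of the iterates

Let $\Lambda=n\Gamma/\epsilon$. In the rest of Section 3, $A\lesssim A'$ means that $A\le\Lambda^CA'$ for an absolute constant $C$. We need a version of (4) that is uniform over our families and allows infeasibility.

**Lemma 3.2.** *Let $(x,s,t)>0$ be $\Gamma$-admissible with $t\le1$, and let $\hat s=Mx+q$. Then $\|XS^{-1}\|\lesssim t^{-2}$. In the nondegenerate family, $\|\hat s\|\lesssim t^2$. In the degenerate family,*

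$$\hat s=s_ne_n+d,\qquad \|d\|\lesssim t^2,\qquad t\lesssim s_n\lesssim t. \tag{11}$$

**Proof:**

Let $\Delta=s-\hat s$, so that $\|\Delta\|\le\Gamma t^2$ and $x=x^*+G(s-\Delta)$. Then

$$n\Gamma t^2\ge x^{\rm T}s\ge(x^*)^{\rm T}s+\tfrac12s^{\rm T}Gs-\tfrac12\Delta^{\rm T}G\Delta\ge\tfrac12\|s_B\|+\tfrac14\|s\|^2-\Gamma^2t^4.$$

It follows that $\|s_B\|\lesssim t^2$, $\|s\|\lesssim t$ and $\|x-x^*\|\lesssim t$. Consequently $x_i/s_i\le\Gamma x_i^2/t^2\lesssim t^{-2}$. In the degenerate family, $x_n\lesssim t$, and so $s_n\ge t^2/(\Gamma x_n)\gtrsim t$. The statements on $\hat s$ follow from $\hat s=s-\Delta$. □

### 3.3. The lower bound

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $K\ge1$, $\Gamma\ge2$, $0<\epsilon<1$ and*

$$n\ge(m+\nu+1)K+7,\qquad 0<t_0\le\frac1n,\qquad c=\Big(\frac{\epsilon}{n\Gamma}\Big)^{C(\nu+1)}.$$

*Apply an $m$-solve method to one of the two families, starting from (6). With probability at least $1-\epsilon-3t_0$, the following hold for every $k\le K$ such that iterates $1,\ldots,k$ are $\Gamma$-admissible.*

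1. *In the degenerate family, $t_k\ge(c\,t_0)^{a_k}$.*
2. *In the nondegenerate family, $t_k\ge(c\,t_0)^{(m+1)^k}$.*

**Proof:**

Regard $q=s^0-Mx^0$ as the result of an initial product with $x^0$. At the end of iteration $k$, add a product with $x^{k+1}-x^0$. The total number of queries is at most $1+(m+\nu+1)K\le n-6$. The only other information about $G$ comes from $x^0$.

Given $G$, the vector $x_B^0$ is uniform on a cube of side $1/(4n)$. This cube is a translate, by $((G-I)s^0)_B$, of a cube that does not depend on $G$. The translation has $l_1$-norm at most $2\sqrt n\rho t_0$. Hence the law of $(G,x^0)$ is within total variation distance

$$4n\cdot2\sqrt n\rho t_0\le3t_0$$

of a law under which $x^0$ is independent of $G$, and $G$ is still uniform on $\mathcal B_0$. Under that law, Lemma 3.1 applies after conditioning on $x^0$ and the seed. So (7) holds with probability at least $1-\epsilon-3t_0$. We assume (7) from now on.

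Suppose that the iterates up to $k+1\le K$ are admissible. Let $V$ be the span of all answers at the end of iteration $k$. By Lemma 3.2, a solve in iteration $j$ has $\|H\|\lesssim t_j^{-2}$. Thus (7) gives, for an absolute constant $C'$,

$$\delta(V)\ge\prod_{j=0}^k\big(\Lambda^{-C'(\nu+1)}t_j\big)^{2m}. \tag{12}$$

The added products ensure that $\hat s^j-s^0=M(x^j-x^0)\in V$, that is,

$$P\hat s^j=Ps^0\quad\text{for }j\le k+1. \tag{13}$$

*Part 1.* By (11) and (13),

$$Ps^0=s_n^kPe_n+Pd^k=s_n^{k+1}Pe_n+Pd^{k+1}. \tag{14}$$

If $s_n^{k+1}>s_n^k/2$, then $t_{k+1}\gtrsim t_k$. Otherwise, (14) gives

$$\|Pe_n\|\le\frac{2(\|d^k\|+\|d^{k+1}\|)}{s_n^k}\lesssim t_k.$$

The vectors $s^0$ and $e_n$ lie in $E$ and span an area $\sqrt{n-1}\,t_0^2$. Therefore, in this second case,

$$t_0^2\,\delta(V)\le\|Ps^0\wedge Pe_n\|=\|Pd^{k+1}\wedge Pe_n\|\lesssim t_{k+1}^2\|Pe_n\|\lesssim t_{k+1}^2t_k. \tag{15}$$

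Put $\ell_j=\log(1/t_j)$ and $\kappa=C''(\nu+1)\log\Lambda$, with a sufficiently large absolute constant $C''$. By (12) and (15), one of the inequalities

$$\ell_{k+1}\le\ell_k+\kappa,\qquad 2\ell_{k+1}+\ell_k\le2\ell_0+2m\sum_{j=0}^k(\ell_j+\kappa)$$

holds. In terms of $L_j=\ell_j+2\kappa$, they imply respectively

$$L_{k+1}\le\tfrac32L_k,\qquad 2L_{k+1}\le2L_0+2m\sum_{j=0}^{k-1}L_j+(2m-1)L_k. \tag{16}$$

From (2), we have $a_{k+1}\ge\frac32a_k$ and

$$2a_{k+1}=2+2m\sum_{j=0}^{k-1}a_j+(2m-1)a_k.$$

All coefficients in (16) are positive, so induction yields $L_k\le a_kL_0$. This is Part 1, for any $C\ge2C''$.

*Part 2.* Completing $s^0/\|s^0\|$ to an orthonormal basis of $E$ shows that $\|Ps^0\|\ge\delta(V)\|s^0\|$. By (13) and Lemma 3.2, $t_0^2\delta(V)\lesssim t_{k+1}^2$. Together with (12), this gives

$$L_{k+1}\le L_0+m\sum_{j=0}^kL_j,$$

and hence $L_k\le(m+1)^kL_0$. □

Taylor predictors spend one solve on the tangent of the weighted path, whose right-hand side is a multiple of $Xs$. This choice alone lowers the best exponent for the first step from $a_1=m+\frac12$ to at most $m$.

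**Corollary 3.1.** *In the setting of Theorem 3.1, consider the degenerate family and let $m\ge2$. Suppose that one right-hand side in iteration 0 is a nonzero multiple of $X^0s^0$. Then, on the same event and with $C$ enlarged if necessary, an admissible first iterate satisfies $t_1\ge(c\,t_0)^m$.*

**Proof:**

After rescaling, this solve returns $v\in V$ with $(G+H)v=Hs^0$, where $H=X^0(S^0)^{-1}$. Thus

$$s^0-v=(G+H)^{-1}Gs^0=H^{-1}Gv.$$

The first expression gives $\|v\|\lesssim t_0$, and the second then gives $\|(s^0-v)_B\|\lesssim t_0^3$. Since $H_{nn}=G_{nn}=1$ and $G_{nB}s_B^0=0$, the last row reads $t_0-2v_n=G_{nB}(v-s^0)_B$. Hence

$$Ps^0=P(s^0-v)=\tfrac12t_0Pe_n+Pd,\qquad\|d\|\lesssim t_0^3.$$

If $s_n^1>t_0/4$, then $t_1\gtrsim t_0$ and we are done. Otherwise, comparison with (14) gives $\|Pe_n\|\lesssim(t_0^3+t_1^2)/t_0$. Using this in (15), we obtain

$$\delta(V)\lesssim t_1^2+t_1^4/t_0^3.$$

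By (12), either $t_1^2\ge(ct_0)^{2m}$ or $t_1^4\ge(ct_0)^{2m+3}\ge(ct_0)^{4m}$. □

## 4. A secant predictor algorithm

We return to a general monotone horizontal LCP. Only the last two iterates occur in (15), which suggests that an optimal method needs no others. Our *fast step* extrapolates from them, and then uses all $m$ solves for iterative refinement. Secant predictors are familiar from numerical continuation [1], and the combination of fast steps with safe steps follows [14].

Let $(z,t)\in N(1/2)$ be the current iterate, with $t\le1/16$, and let $(z^-,t^-)$ be the preceding one. At the beginning of a run of fast steps, we take $(z^-,t^-)=(z,1)$ instead. Define the target $\tau$ by

$$\tau^2=t^{2m+1}\,t^-\log(1/t),\qquad\theta=\tau/t. \tag{17}$$

Since $t^-\le1$ and $\sqrt t\log(1/t)<1$, we have

$$\tau\le t^{5/4}\le t/2. \tag{18}$$

The secant prediction is

$$\tilde z^0=z+\lambda(z-z^-),\qquad\lambda=\frac{t-\tau}{t^--t}. \tag{19}$$

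The *defect* of a point $\tilde z=(\tilde x,\tilde s)$ is the vector with entries

$$\varphi_i(\tilde z)=\begin{cases}x_i(\tilde s_i-\theta^2s_i)&\text{if }s_i<tx_i,\\ s_i(\tilde x_i-\theta^2x_i)&\text{if }x_i<ts_i,\\ s_i\tilde x_i+x_i\tilde s_i-2\theta x_is_i&\text{otherwise.}\end{cases}$$

For $j=0,\ldots,m-1$, we compute

$$Su^j+Xv^j=-\varphi(\tilde z^j),\qquad Qu^j+Rv^j=0,\qquad\tilde z^{j+1}=\tilde z^j+(u^j,v^j). \tag{20}$$

The result is $z^+=\tilde z^m$. All points $\tilde z^j$ satisfy $Q\tilde x+R\tilde s=b$.

**Algorithm 1.** *Input:* $(z^0,t_0)\in N(1/4)$.

**Step 0** Set $k=0$.

**Step 1** *Restart.* If $t_k>1/16$, go to Step 3. Otherwise set $(z^-,t^-)=(z^k,1)$.

**Step 2** *Fast step.* Compute $(z^+,\tau)$ from $(z,t)=(z^k,t_k)$ by (17)–(20).

- If $(z^+,\tau)\in N(1/2)$, take it as iterate $k+1$, set $(z^-,t^-)=(z^k,t_k)$, increase $k$ and repeat Step 2.
- Otherwise, let iterate $k+1$ equal iterate $k$, increase $k$ and go to Step 3.

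**Step 3** *Safe step.* Set $t_{k+1}^2=(1-\frac1{20\sqrt n})t_k^2$. Solve (1) at $z^k$ with $r=t_{k+1}^2e-X^ks^k$, and set $z^{k+1}=z^k+(u,v)$. Increase $k$ and go to Step 1.

Every iteration, including a rejected one, uses one factorization and at most $m$ solves. In standard form, this is an $m$-solve method with $\nu=0$.

### 4.1. Polynomiality

**Theorem 4.1.** *All iterates of Algorithm 1 lie in $N(1/2)$, every safe step ends in $N(1/4)$, and*

$$t_k^2\le\Big(1-\frac1{20\sqrt n}\Big)^{\lfloor k/2\rfloor}t_0^2.$$

**Proof:**

Consider a safe step from $(x,s,t_k)\in N(1/2)$. Then $\|r\|\le0.55\,t_k^2$. We use the inequality $\|Uv\|\le2^{-3/2}\|u+v\|^2$, valid when $u^{\rm T}v\ge0$ [13, Lemma 5.3]. Applied to $(X^{-1}S)^{1/2}u$ and $(XS^{-1})^{1/2}v$, it gives

$$\|Uv\|\le2^{-3/2}\|(XS)^{-1/2}r\|^2<0.22\,t_k^2<t_{k+1}^2/4.$$

At step length $\sigma\in[0,1]$, the vector of complementary products is

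$$(1-\sigma)Xs+\sigma t_{k+1}^2e+\sigma^2Uv>0.$$

The full step is therefore positive and lies in $N(1/4)$. An accepted fast step at least halves $t$, by (18), and a rejected one is followed by a safe step. □

### 4.2. Superlinear convergence

In this subsection, constants may depend on the LCP and on $m$. The algorithm treats $x_i$ and $s_i$ symmetrically, so we may use the labeling of Lemma 2.1. Let $D=X^{-1}S$. By (4), the diagonal entries of $D_B$ are $\Theta(t^2)$ and those of $D_T$ are $\Theta(1)$.

The following lemma is in the spirit of the bounds on the affine scaling direction in [8, 15].

**Lemma 4.1.** *Let $(z,t)\in N(1/2)$ with $t$ sufficiently small. Let $Qu+Rv=0$ and $g=Du+v$. Then*

1. $\|(u_T,v_T)\|=O(\|v_B\|+\|g_T\|)$;
2. *if $g_B\in{\rm Img}\,Q_B^{\rm T}$, then $\|(u,v)\|=O(\|g\|)$.*

**Proof:**

We first show that

$$D_Bu_B\in{\rm Img}\,Q_B^{\rm T}\ \Longrightarrow\ \|(u,v)\|=O(\|v_B\|+\|g_T\|). \tag{21}$$

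The pair $(D_B/t^2,D_T)$ stays in a compact set of positive diagonal matrices. If (21) failed, a limit would yield positive diagonal $\bar D_B,\bar D_T$ and a unit vector $(u,v)$ with

$$Qu+Rv=0,\qquad v_B=0,\qquad v_T=-\bar D_Tu_T,\qquad\bar D_Bu_B\in{\rm Img}\,Q_B^{\rm T}.$$

Monotonicity gives $0\le u^{\rm T}v=-u_T^{\rm T}\bar D_Tu_T$, so $u_T=v_T=0$. Then $Q_Bu_B=0$, whence $u_B^{\rm T}\bar D_Bu_B=0$ and $u_B=0$. This contradiction proves (21).

For Part 1, add to $u_B$ the element of ${\rm Ker}\,Q_B$ that makes $D_Bu_B$ orthogonal to ${\rm Ker}\,Q_B$. This leaves $u_T$, $v$ and $g_T$ unchanged, and (21) applies.

For Part 2, relation (5) shows that $D_Bu_B=g_B-v_B\in{\rm Img}\,Q_B^{\rm T}$. So (21) gives $\|(u,v)\|=O(\|g\|+t^2\|u\|)$, and the last term is absorbed for small $t$. □

**Lemma 4.2.** *There are positive constants $C_1,C_2,\bar t$ with the following property. Let $(z,t)\in N(1/2)$ with $t\le\bar t$. Suppose that either $(z^-,t^-)=(z,1)$, or*

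$$(z^-,t^-)\in N(1/2),\qquad t^{4/5}\le t^-\le\frac1{16},\qquad\Big\|\frac{z_T}{t}-\frac{z_T^-}{t^-}\Big\|\le C_1t^-. \tag{22}$$

*Then $z^+>0$, and*

$$\Big\|\frac{z_T^+}{\tau}-\frac{z_T}{t}\Big\|\le C_1t,\qquad\Big\|\frac{X^+s^+}{\tau^2}-\frac{Xs}{t^2}\Big\|\le\frac{C_2}{\log(1/t)}. \tag{23}$$

**Proof:**

We fix $C_1$ first. By (4) and Part 1 of Lemma 4.1, it can be chosen so that, whenever $Qu+Rv=0$,

$$D_Tu_T+v_T=0\ \text{ and }\ |v_i|\le s_i/t\ \ (i\in B)\quad\Longrightarrow\quad\|(u_T,v_T)\|\le C_1t. \tag{24}$$

The remaining constants may depend on $C_1$.

For small $t$, (4) shows that the first case in the definition of $\varphi$ applies on $B$, and the third on $T$. The scaled defects $g^j=X^{-1}\varphi(\tilde z^j)$ are thus

$$g_B^j=\tilde s_B^j-\theta^2s_B,\qquad g_T^j=D_T\tilde x_T^j+\tilde s_T^j-2\theta s_T.$$

Applying (5) to $\tilde z^j-z^*$ and to $z-z^*$ shows that $g_B^j\in{\rm Img}\,Q_B^{\rm T}$.

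*The prediction.* We claim that

$$g^0=O(t\,t^-),\qquad\tilde x_B^0-x_B=O(t^{1/5}). \tag{25}$$

If $(z^-,t^-)=(z,1)$, then $\tilde z^0=z$ and (25) follows from (4). Under (22), we have $\lambda\le2t/t^-\le2t^{1/5}$. This gives the second estimate, and also $\tilde s_B^0=O(t^2+\lambda(t^-)^2)=O(tt^-)$. By the choice of $\lambda$,

$$\tilde z_T^0=\theta z_T+\lambda t^-\Big(\frac{z_T}t-\frac{z_T^-}{t^-}\Big)=\theta z_T+O(tt^-),$$

which completes the proof of (25).

*The refinement.* In (20) we have $Du^j+v^j=-g^j$. Part 2 of Lemma 4.1 gives $(u^j,v^j)=O(\|g^j\|)$, and therefore

$$g_T^{j+1}=0,\qquad g_B^{j+1}=-D_Bu_B^j=O(t^2\|g^j\|).$$

It follows that $g_T^m=0$ and $g_B^m=O(t^{2m+1}t^-)=O(\tau^2/\log(1/t))$. As $\theta^2s_B=\Theta(\tau^2)$, we obtain for $i\in B$

$$s_i^+=\theta^2s_i\big(1+O(1/\log(1/t))\big),\qquad x_i^+=x_i\big(1+O(t^{1/5})\big). \tag{26}$$

*The degenerate indices.* Let

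$$(u,v)=\frac{z^+-z^*}{\tau}-\frac{z-z^*}{t},$$

so that $Qu+Rv=0$. From $g_T^m=0$ we get $D_Tu_T+v_T=0$. For small $t$ and $i\in B$, (26) and (18) give

$$0<s_i^+/\tau\le2\theta s_i/t\le s_i/t,$$

and so $|v_i|\le s_i/t$. Now (24) yields the first inequality in (23), with the same constant $C_1$.

By (4), each entry of $z_T^+$ is therefore the corresponding entry of $\theta z_T$ times $1+O(t)$. Together with (26), this proves positivity and the second inequality in (23). □

**Theorem 4.2.** *For every monotone LCP with an interior point, there is a $\hat t>0$ such that Algorithm 1, started with $t_0\le\hat t$, takes only accepted fast steps and satisfies*

$$t_k\le\big(t_0\log^{10}(1/t_0)\big)^{a_k}\quad\text{for all }k. \tag{27}$$

*From an arbitrary starting point in $N(1/4)$, the convergence has Q-order $p_m$, in the sense that*

$$\lim_{k\to\infty}\frac{\log t_{k+1}}{\log t_k}=p_m.$$

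*If the problem is degenerate, the same limit holds with ${\rm dist}(z^k,\mathcal F^*)$ in place of $t_k$.*

**Proof:**

Let $\ell_k=\log(1/t_k)$. Choose $\hat t\le\min\{\bar t,1/16\}$ with $\log(1/\hat t)\ge20C_2$, and let $t_0\le\hat t$.

We apply Lemma 4.2 inductively. Its hypothesis (22) is passed on by (18) and (23). Since $\ell_j\ge(5/4)^j\ell_0$, the accumulated change in $Xs/t^2$ is at most

$$\sum_jC_2/\ell_j\le5C_2/\ell_0\le1/4.$$

Every trial point thus lies in $N(1/2)$ and is accepted.

With $\ell_{-1}=0$, definition (17) becomes

$$\ell_{k+1}=(m+\tfrac12)\ell_k+\tfrac12\ell_{k-1}-\tfrac12\log\ell_k. \tag{28}$$

Put $\xi_k=(\log\ell_k)/\ell_k$. The right side of (28) is at least $1-\xi_k$ times the sum of its first two terms. Comparison with (2) gives

$$\ell_k\ge a_k\ell_0\prod_{j<k}(1-\xi_j).$$

The function $(\log\ell)/\ell$ decreases for $\ell\ge\log16$, so

$$\sum_j\xi_j\le\sum_j\Big(\frac45\Big)^j\,\frac{\log\ell_0+j\log(5/4)}{\ell_0}\le\frac{10\log\ell_0}{\ell_0}.$$

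Hence $\ell_k\ge a_k(\ell_0-10\log\ell_0)$, which is (27).

Now let $t_0$ be arbitrary. By Theorem 4.1, $t_k\to0$. A safe step that ends with $t_k\le\hat t$ lands in $N(1/4)$, so by the above it is the last safe step. Therefore (28) holds for all large $k$, and the ratios $r_k=\ell_{k+1}/\ell_k\ge1$ satisfy

$$r_k=m+\frac12+\frac1{2r_{k-1}}-o(1).$$

The map $r\mapsto m+\frac12+\frac1{2r}$ is a contraction on $[1,\infty)$ with fixed point $p_m$. Thus $r_k\to p_m$. The last statement follows from Lemma 2.1. □

**Remark.** The exponent in Corollary 3.1 is also sharp. For $m\ge2$, use one solve for the tangent $\dot z$, given by $S\dot x+X\dot s=2Xs/t$, and predict $\tilde z^0=z-(t-\tau)\dot z$. Part 2 of Lemma 4.1 gives $\dot z=O(1)$, and hence $\dot s_B=O(t)$. So $g^0_T=0$, $g_B^0=O(t^2)$ and $\tilde x^0_B-x_B=O(t)$. With $m-1$ refinements, the proof of Lemma 4.2 goes through for $\tau^2=t^{2m}\log(1/t)$. In particular, if the first of Sturm's two predictor solves is kept, the best exponent of a single step is 2, compared with his 1.5.

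The two bounds together give the main result.

**Theorem 4.3.** *Fix $m\ge1$ and $\nu\ge0$. On the class of monotone standard form LCPs with an interior point, the largest dimension-free order of an $m$-solve method is $p_m$. On the subclass of nondegenerate problems, no $m$-solve method has dimension-free order above $m+1$.*

**Proof:**

Algorithm 1 has dimension-free order $p_m$, by (27) and $a_k=\Theta(p_m^k)$.

Suppose that a method has dimension-free order $p>p_m$, with constant $\alpha$. Choose $K\ge1$ with $\alpha p^K>a_K$, and let $n=(m+\nu+1)K+7$. Draw one problem from the degenerate family; its law does not depend on $t_0$. For large $j$, apply Theorem 3.1 with

$$t_0=2^{-j},\qquad\epsilon=j^{-2},\qquad\Gamma=j.$$

The failure probabilities are summable. By the Borel–Cantelli lemma, almost surely the conclusion of that theorem holds for all large $j$. By Definition 2.2, the iterates are $j$-admissible for all large $j$. Hence

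$$(c_j2^{-j})^{a_K}\le t_K\le2^{-j\alpha p^K},$$

where $1/c_j$ grows polynomially in $j$. This is impossible as $j\to\infty$.

The nondegenerate family gives the second statement in the same way. □

## 5. Subjects of future research

Our lower bound applies whether or not a method estimates the optimal partition, but Algorithm 1 does use an estimate. It would be interesting to attain $p_m$ with right-hand sides as natural as those in [12]. A second question concerns centrality. The estimate $s_n\gtrsim t$ behind (15) depends on (3), and we do not know the optimal order when $\Gamma$ may grow like a power of $1/t$. Finally, central paths in semidefinite programming can involve many different fractional powers of the duality gap [7]. One may ask whether a higher dimensional volume, in place of the area $\delta$, determines the optimal order there.
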